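# Frequency control and the limits of coherence in heterogeneous networks of inhibitory integrate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the frequency of a network of dissimilar integrate-and-fire neurons coupled by delayed, exponentially decaying inhibition. We consider *coherent rhythms*, in which every cell fires once per cycle and receives the inhibition of that cycle while it is refractory. A strongly connected network has at most one such rhythm. Its period solves an exact Perron eigenvalue equation built from the period functions of homogeneous networks, and its firing times are given by logarithms of the Perron vector.

We then ask which sparse networks keep this rhythm under a spread of drives that does not shrink with their size. Here we assume leaky cells, symmetric weights bounded below, equal total inhibition, and delays of at most half the refractory period. A family of networks has this property for every such delay if and only if none of its local limits carries a nonconstant positive harmonic function. Lattices meet this condition, but growing networks of logarithmic diameter never do. In random regular networks of $N$ cells with short delays, the worst-case tolerance is of order $1/\ln N$. In the same networks, independent uniform drives with any fixed small spread abolish the rhythm with probability tending to one.

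**Keywords:** gamma oscillations, interneurons, heterogeneity, synchronization, harmonic functions

## 1. Introduction

Networks of inhibitory interneurons can generate synchronous oscillations, but their synchrony is easily disturbed by differences between the cells (Wang and Buzsáki, 1996; White et al., 1998). Chow et al. (1998) computed the period of such a network by taking the cells to be identical, so that the network behaves as one self-inhibited neuron. They identified a phasic regime, in which the period is proportional to the synaptic decay time, and a tonic regime, in which it hardly depends on that time. Their conclusions about heterogeneous networks combine this calculation with simulations.

Here we ask whether the period function of the self-inhibited neuron also determines the period of a heterogeneous network. It does so exactly, provided that each volley of inhibition arrives while its targets are refractory. The same calculation decides whether a rhythm of this kind exists. This lets us characterize, among sparse symmetric networks of leaky cells with equal total inhibition, the wiring patterns whose tolerance of heterogeneity survives as the network grows. The condition is a Liouville property of the wiring, and it excludes wiring with logarithmically short paths between all cells.

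Locking conditions for weakly heterogeneous spiking networks were derived by Chow (1998). Denker et al. (2004) studied how nearly synchronous patterns break down when delayed pulse coupling is heterogeneous. Exponentials of spike times have been used to linearize feedforward networks of non-leaky cells (Mostafa, 2018).

The closest work concerns phase oscillators. Lattices with random frequencies and sinusoidal coupling fail to lock as they grow (Strogatz and Mirollo, 1988), while coupling that is not odd behaves differently (Kopell and Ermentrout, 1986; Sakaguchi et al., 1988; Östborn, 2004). For such coupling, an approximate Cole–Hopf transformation leads to a random Schrödinger operator and predicts locking in large lattices (Blasius and Tönjes, 2005; Cross, 2012; Moroney and Eastham, 2021). Our reduction is an exact counterpart of that transformation for spiking cells, with no assumption of weak coupling and no continuum limit. To our knowledge, neither the necessary and sufficient condition on the wiring nor the failure of random networks has been obtained before.

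Section 3 derives the period, and Section 4 proves the condition on the wiring. Section 5 gives quantitative results for rings and random networks.

## 2. Neuron and Synaptic Model

We measure time in units of the membrane time constant and consider $N\ge2$ cells obeying

$$
\frac{dv_i}{dt}=f_i(v_i)-\sum_j g_{ij}S_j(t). \tag{1}
$$

Each $f_i$ is continuously differentiable and positive on $(-\infty,1]$. When $v_i$ reaches 1 the cell fires, ignores its input for a refractory period $\Delta$, and restarts from 0. The matrix $[g_{ij}]$ is nonnegative and irreducible, so the network is strongly connected. Self-connections are allowed.

The *leaky cell* has $f_i(v)=I_i-v$ with drive $I_i>1$. This is model 2 of Chow et al. (1998). In their model 1 the synaptic term is multiplied by $1+\chi v$ for a constant $\chi>0$. The substitution $v\mapsto\ln(1+\chi v)/\ln(1+\chi)$ brings that model to the form (1).

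The variable $S_j$ decays with time constant $\tau$. At a delay $\delta$ after each spike of cell $j$ it is updated by

$$
S_j\to aS_j+b,\qquad 0\le a\le1,\quad b>0 .
$$

Saturating synapses have $b=1-a$, and nonsaturating synapses have $a=b=1$. The delay and the refractory period are additions to the reduced model of Chow et al. We assume $0<\delta<\Delta$.

A **coherent rhythm** is a periodic solution in which cell $i$ fires at the times $\phi_i+nT$, $n\in\mathbb Z$, where the real numbers $\phi_i$ satisfy

$$
\phi_i<\phi_j+\delta<\phi_i+\Delta\qquad\text{whenever }g_{ij}>0. \tag{2}
$$

If connections are reciprocal and $\Delta\ge2\delta$, this says simply that connected cells fire less than $\delta$ apart.

We first need the response of one cell. Let $\Theta_i(y)$ be the time taken to go from 0 to 1 under $\dot v=f_i(v)-ye^{-t/\tau}$, where $y\ge0$. This time is finite, because $v\ge-y\tau$ and $f_i$ has a positive minimum on $[-y\tau,1]$. At any zero of $\dot v$ we have $\ddot v=(y/\tau)e^{-t/\tau}>0$, so the threshold is crossed with $\dot v>0$. Since $\partial v/\partial y<0$, the function $\Theta_i$ is continuously differentiable with $\Theta_i'>0$. It is unbounded, because $v$ cannot become positive while $ye^{-t/\tau}>f_i(0)$.

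If cell $j$ fires with period $T$, then

$$
S_j(t)=\frac{b\,e^{-(t-\phi_j-\delta)/\tau}}{1-ae^{-T/\tau}},\qquad \phi_j+\delta<t<\phi_j+\delta+T. \tag{3}
$$

A cell of type $i$ that inhibits only itself, with strength $g$, therefore has period $T$ exactly when $g=G_i(T)$, where

$$
G_i(T)=\frac{\Theta_i^{-1}(T-\Delta)}{s(T)},\qquad s(T)=\frac{b\,e^{-(\Delta-\delta)/\tau}}{1-ae^{-T/\tau}}. \tag{4}
$$

Thus $G_i$ is the inverse of the period function of a homogeneous network. It vanishes at the uncoupled period $T_i^0=\Delta+\Theta_i(0)$, has a positive derivative, and tends to infinity with $T$.

## 3. Period of a heterogeneous network

### 3.1 The Period Relation

**Theorem 1.** *There is exactly one $T>\max_iT_i^0$ for which the matrix $[\,g_{ij}/G_i(T)\,]$ has spectral radius 1. Let $z$ be its positive eigenvector, and put $\phi_i=\tau\ln z_i$. A coherent rhythm exists if and only if these $\phi_i$ satisfy (2). It then has period $T$ and firing times $\phi_i+nT$, and it is unique up to a shift of time.*

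*Proof.* Suppose that the cells fire with period $T$ at times satisfying (2), and put $z_i=e^{\phi_i/\tau}$. Cell $i$ responds to input on the interval $[\phi_i+\Delta,\phi_i+T]$. By (2), formula (3) holds on this whole interval for each of its presynaptic cells. Its input at time $\phi_i+\Delta+t$ is therefore

$$
s(T)\Big(\sum_jg_{ij}\frac{z_j}{z_i}\Big)e^{-t/\tau}.
$$

This is the input of a self-inhibited cell whose synaptic strength is the sum in parentheses. The assumed firing times are consistent with (1) if and only if

$$
\sum_jg_{ij}z_j=G_i(T)\,z_i\qquad\text{for all }i. \tag{5}
$$

By the Perron–Frobenius theorem, (5) has a positive solution exactly when $T>\max_iT_i^0$ and the spectral radius $\rho(T)$ equals 1. That solution is unique up to a factor, which corresponds to a shift of time.

The function $\rho(T)$ is continuous, strictly decreasing, and tends to 0 as $T\to\infty$. A cell with the largest $T_i^0$ lies on a cycle of some length $\ell$. The product of the matrix entries along this cycle is at most $\rho(T)^\ell$, and it diverges as $T\downarrow\max_i T_i^0$. Hence $\rho(T)=1$ has exactly one root. ∎

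The pair $(T,z)$ is defined whether or not (2) holds, and we use it in both cases below.

### 3.2 Leaky Cells

For leaky cells, integrating (1) gives $G_i(T)=(I_i-I_0(T))/\kappa(T)$, where

$$
I_0(T)=\frac1{1-e^{-(T-\Delta)}},\qquad
\kappa(T)=s(T)\,\frac{\int_0^{T-\Delta}e^{t}e^{-t/\tau}\,dt}{\int_0^{T-\Delta}e^{t}\,dt}.
$$

Both functions are decreasing. A homogeneous network with drive $I$ and total strength $g$ obeys

$$
I=I_0(T)+g\kappa(T), \tag{6}
$$

which for $\delta=\Delta=0$ is the period relation of Chow et al. (1998). For a heterogeneous network, (5) becomes

$$
I_iz_i-\kappa(T)\sum_jg_{ij}z_j=I_0(T)\,z_i. \tag{7}
$$

When $[g_{ij}]$ is symmetric, $z$ is the ground state of a discrete Schrödinger operator whose potential is the drive, and $I_0(T)$ is the lowest eigenvalue. This has two consequences.

First, a constant trial vector gives $I_0(T)+\bar g\kappa(T)\le\bar I$, where $\bar I$ is the mean drive and $\bar g$ is the mean total strength. By (6), the network is at least as slow as the homogeneous network with these mean parameters. Equality holds only if all cells fire together.

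Second, differentiating the eigenvalue with the normalization $\sum_i z_i^2=1$ gives

$$
\frac{\partial T}{\partial I_i}=\frac{z_i^2}{I_0'(T)+\kappa'(T)\sum_{j,l}g_{jl}z_jz_l}.
$$

The influence of a cell's drive on the period is proportional to $e^{2\phi_i/\tau}$. The cells that fire last have the most control.

### 3.3 Phasic Regime

For a fixed network of leaky cells, let $\tau\to\infty$ with $\delta/\tau$ and $\Delta/\tau$ fixed. This is the limit of a fast membrane. At $T=x\tau$ with $x>\Delta/\tau$, we have $I_0\to1$ and $\kappa\to be^{\delta/\tau}/(e^x-a)$. Since $\rho(T)$ is monotone, it follows that

$$
\frac T\tau\to\ln\!\big(a+b\,e^{\delta/\tau}\rho_*\big),\qquad
\rho_*=\text{spectral radius of }\Big[\frac{g_{ij}}{I_i-1}\Big], \tag{8}
$$

provided that the logarithm exceeds $\Delta/\tau$.

The proportionality between period and decay time thus holds for coherent rhythms with any drives and any strongly connected wiring. For all-to-all coupling $g_{ij}=g/N$, we have $\rho_*=(g/N)\sum_i(I_i-1)^{-1}$. In this case the excess drive $I-1$ of the homogeneous formula is replaced by its harmonic mean.

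### 3.4 Stability

Return to general cells. Let $y_i=s(T)G_i(T)$ be the inhibition at the end of the refractory period, and define

$$
\lambda_i=1-\frac{y_i\Theta_i'(y_i)}{\tau},\qquad q=ae^{-T/\tau},\qquad \pi_{ij}=\frac{g_{ij}z_j}{G_i(T)z_i}.
$$

In Appendix A we show that a coherent rhythm is locally exponentially stable, up to a shift of time, if

$$
\lambda_i+q+(1-\lambda_i)(1-q)\pi_{ii}>0\qquad\text{for all }i. \tag{9}
$$

This holds whenever $y_i<f_i(0)$ for all $i$, so that every cell depolarizes as soon as it is released. It also holds sufficiently far into the limit (8) if $a>0$ or if every cell has a self-connection.

## 4. Coherence in Large Networks

In Sections 4 and 5 the cells are leaky, $\Delta\ge2\delta$, and $g_{ij}=gP_{ij}$. The matrix $P$ is symmetric, irreducible and stochastic, so every cell receives the same total inhibition. Its nonzero off-diagonal entries are at least a fixed $p>0$, so each cell has at most $1/p$ neighbors. We fix $I>1$, $g$, $\tau$, $a$, $b$ and $\Delta$.

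The **tolerance** $\varepsilon^*(P)$ is the supremum of the $\varepsilon$ for which every choice of drives in $[I,I+\varepsilon]$ gives a coherent rhythm. A family $\mathcal F$ of such matrices is **tolerant** if $\inf_{P\in\mathcal F}\varepsilon^*(P)>0$ for every $\delta\in(0,\Delta/2]$.

A **local limit** of $\mathcal F$ is a connected weighted graph, usually infinite, obtained from a sequence of networks in $\mathcal F$ with one cell chosen in each. For every $r$, the ball of radius $r$ about the chosen cell must eventually agree with the corresponding ball of the limit, and the weights must converge. Every sequence has a subsequence with a local limit. A function $h$ on the limit is *harmonic* if $Ph=h$.

**Theorem 2.** *Under the assumptions of this section, a family is tolerant if and only if every positive harmonic function on every one of its local limits is constant.*

*If the family is tolerant, then for each $\eta>0$ there is a $C$ such that every ball of radius $r$ in every network contains at most $Ce^{\eta r}$ cells. If it is not tolerant, then $\inf_{P\in\mathcal F}\varepsilon^*(P)=0$ for all sufficiently small $\delta$.*

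We first restate tolerance in terms of the wiring alone and then prove the two directions.

### 4.1 Reduction to the Wiring

Let $T_0$ be the homogeneous period at drive $I$, and put

$$
J=g\kappa(T_0)=I-I_0(T_0).
$$

With $I_e=I_0(T)+g\kappa(T)$, equation (7) reads

$$
(Pz)_i=V_iz_i,\qquad V_i=1+\frac{I_i-I_e}{g\kappa(T)}. \tag{10}
$$

Summing over $i$ gives

$$
I_e=\sum_iI_iz_i\Big/\sum_iz_i. \tag{11}
$$

For drives in $[I,I+\varepsilon]$, the number $I_e$ lies in the same interval. Hence $T\le T_0$, $g\kappa(T)\ge J$, and $|V_i-1|\le\varepsilon/J$. Let $\mathcal Z(\alpha)$ be the set of positive vectors with $|Pz-z|\le\alpha z$ in every component. We have shown that $z\in\mathcal Z(\varepsilon/J)$.

Conversely, let $T_1$ be the homogeneous period at drive $I+\varepsilon/2$, and put $J_1=g\kappa(T_1)$. Given any $z\in\mathcal Z(\varepsilon/(2J_1))$, choose the drives

$$
I_i=I+\frac\varepsilon2+J_1\Big(\frac{(Pz)_i}{z_i}-1\Big). \tag{12}
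$$

They lie in $[I,I+\varepsilon]$, and $(T_1,z)$ solves (7). By Theorem 1, these drives give a coherent rhythm only if $z_j<e^{\delta/\tau}z_i$ for all neighbors $i,j$.

A family is therefore tolerant if and only if it has the following property.

> **(H)** For every $\eta>0$ there is an $\alpha>0$ such that, in every network of the family, each $z\in\mathcal Z(\alpha)$ satisfies $z_j\le e^\eta z_i$ for all neighbors $i,j$.

If (H) fails for some $\eta$, then (12) shows that $\inf\varepsilon^*=0$ whenever $\delta\le\tau\eta$. This is the last assertion of the theorem.

### 4.2 Sufficiency

Suppose that (H) fails for some $\eta$. Then there are networks, vectors $z^{(n)}\in\mathcal Z(1/n)$, and neighbors $i_n,j_n$ with $z^{(n)}_{i_n}=1$ and $z^{(n)}_{j_n}>e^\eta$.

Any two neighbors satisfy $pz^{(n)}_j\le(Pz^{(n)})_i\le2z^{(n)}_i$. The vectors are therefore bounded above and away from zero on each ball about $i_n$. Along a subsequence, the networks converge to a local limit and the vectors converge to a positive harmonic function on it. This function is not constant.

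### 4.3 Necessity

A harmonic function on a limit describes only a part of a finite network, and cutting it off takes it out of $\mathcal Z(\alpha)$. We avoid this difficulty by constructing one averaging operator whose columns all lie in $\mathcal Z(\alpha)$. Assume (H), and write $Q=(1+P)/2$.

*Step 1: random walks from neighboring cells merge.* Let $d_n$ be the supremum of $\sum_u|Q^n_{iu}-Q^n_{ju}|$ over the family and over neighbors $i,j$. We claim that $d_n\to0$.

With $B_l=2^{-n}\binom nl$ we have $(P-1)Q^n=\sum_l(B_{l-1}-B_l)P^l$. The absolute values of these coefficients sum to $c_n=2\max_lB_l$, which tends to 0. If $0\le f\le1$, the vector $1+Q^nf$ thus lies in $\mathcal Z(c_n)$ and takes values in $[1,2]$. By (H), its differences between neighbors tend to 0 uniformly. Taking $f$ to be an indicator function proves the claim.

*Step 2: return probabilities are not exponentially small.* This step adapts the entropy method of Kaimanovich and Vershik (1983). Let $H$ denote Shannon entropy, and let $H_n$ be the supremum of the entropies of the rows of $Q^n$ over the family.

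Fix $i$. Let $\nu_j$ be row $j$ of $Q^n$, so that $\nu=\sum_jQ_{ij}\nu_j$ is row $i$ of $Q^{n+1}$. Then

$$
H(\nu)=\sum_jQ_{ij}H(\nu_j)+\sum_jQ_{ij}\sum_u\nu_j(u)\ln\frac{\nu_j(u)}{\nu(u)}.
$$

Using $\ln x\le x-1$ and $Q_{ij}\nu_j\le\nu$, we find for each $j$ with $Q_{ij}>0$ that

$$
Q_{ij}\sum_u\nu_j\ln\frac{\nu_j}{\nu}\le\sum_u\frac{Q_{ij}\nu_j}{\nu}(\nu_j-\nu)\le\sum_u|\nu_j-\nu|\le2d_n.
$$

Hence $H_{n+1}\le H_n+2(1+1/p)d_n$, and so $H_n=o(n)$. By symmetry and Jensen's inequality,

$$
Q^{2n}_{ii}=\sum_u(Q^n_{iu})^2\ge e^{-H_n}. \tag{13}
$$

*Step 3: the averaging operator.* Given $\eta$, take $\alpha$ from (H) and put $\beta=\alpha/4$. By (13), there is an even $m$ such that $(1+\beta)^mQ^m_{ii}\ge1/\beta$ for every cell of every network. Define

$$
K=\sum_{l\ge0}w_lQ^l,\qquad w_l=(1+\beta)^{m-|l-m|},\qquad W=\sum_{l\ge0}w_l<\infty.
$$

The weights satisfy $w_0=1$ and $|w_{l-1}-w_l|\le\beta w_l$ for $l\ge1$. Also $K_{ii}\ge1/\beta$, and

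$$
(Q-1)K=-\mathrm{Id}+\sum_{l\ge1}(w_{l-1}-w_l)Q^l .
$$

Entry by entry, this gives $|(Q-1)K|\le \mathrm{Id}+\beta K\le2\beta K$. Since $P-1=2(Q-1)$, every column of $K$ lies in $\mathcal Z(\alpha)$. By (H),

$$
K_{ju}\le e^\eta K_{iu}\qquad\text{for all neighbors }i,j\text{ and all }u. \tag{14}
$$

The weights $w_l$ are summable and are the same for all networks, so (14) passes to every local limit. A positive harmonic function on the limit satisfies $Kh=Wh$. Multiplying (14) by $h_u$ and summing gives $h_j\le e^\eta h_i$. As $\eta$ was arbitrary, $h$ is constant.

Finally, $K_{uu}\ge1$, so (14) gives $K_{iu}\ge e^{-\eta r}$ for all $i$ within distance $r$ of $u$. The column sums of $K$ equal $W$. The ball therefore has at most $We^{\eta r}$ cells, which completes the proof of Theorem 2. ∎

### 4.4 Consequences

Consider periodic lattices of a fixed dimension $d$, with any nearest-neighbor weights allowed above. Their local limits are finite networks, on which harmonic functions are constant, or weighted copies of $\mathbb Z^d$.

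On $\mathbb Z^d$ with symmetric weights bounded above and below, a nonnegative harmonic function satisfies $\max h\le C\min h$ on every ball, with $C$ independent of the radius (Delmotte, 1999). Applying this to $h-\inf h$ shows that $h$ is constant. These lattices are tolerant.

On the other hand, a family with unbounded $N$ and diameter $O(\ln N)$ violates the growth bound. No such family is tolerant. This includes expanders, and lattices to which enough shortcuts have been added to make the diameter logarithmic.

## 5. Rings and Random Networks: Two Examples

### 5.1 The Ring

Let $N\ge3$, $P_{i,i\pm1}=p\le1/2$ and $P_{ii}=1-2p$. We show that the critical spread is exactly

$$
\varepsilon_c=2pJ\,\big(\cosh(\delta/\tau)-1\big). \tag{15}
$$

*If $\varepsilon<\varepsilon_c$, every ring with drives in $[I,I+\varepsilon]$ has a coherent rhythm. If the drives are independent and uniform on $[I,I+\varepsilon]$, then $T\to T_0$ in probability as $N\to\infty$, and for $\varepsilon>\varepsilon_c$ the probability of a coherent rhythm tends to zero.*

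Let $r=z_j/z_i$ be the largest ratio between neighbors. At the other neighbor of $i$, the vector is at least $z_i/r$. Equation (10) then gives $p(r+r^{-1}-2)\le\varepsilon/J$, which proves the first statement.

Next, $I_e$ is the lowest eigenvalue of $\mathrm{diag}(I_i)+g\kappa(T)(1-P)$. For any fixed $m$ and $\theta>0$, with probability tending to one there is a run of $m$ cells with drives below $I+\theta$. Using its indicator as a trial vector gives $I_e\le I+\theta+2pg\kappa(T)/m$. By (11), $I_e\ge I$ and $\kappa(T)$ is bounded. Hence $I_e\to I$ and $T\to T_0$.

If $\varepsilon>\varepsilon_c$, choose $\omega>\delta/\tau$ with $2p(\cosh\omega-1)<\varepsilon/J$. For any fixed $m$, with probability tending to one there is a run of $2m+1$ cells on which $V_i\ge1+2p(\cosh\omega-1)$. Let $c$ be its center, and put $A_n=z_{c+n}+z_{c-n}$. Then $A_{-1}=A_1$ and

$$
A_{n+1}+A_{n-1}\ge2A_n\cosh\omega,\qquad 0\le n\le m.
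$$

Induction gives $A_{n+1}/A_n\ge\cosh((n+1)\omega)/\cosh(n\omega)$, and so $A_m\ge A_0\cosh(m\omega)$. Coherence requires $A_m\le A_0e^{m\delta/\tau}$, which fails for large $m$. This proves the last statement.

A large coherent ring with these random drives thus runs at nearly the period it would have if every cell received the lowest drive.

Formula (15) also separates the regimes of Chow et al. (1998). In the phasic limit, $J\to I-1$, so the ring tolerates a fixed fraction of the excess drive. For saturating synapses, $\kappa\le1$ and hence $J\le g$. With the strong drive and weak synapses of the tonic regime, the tolerated fraction is therefore multiplied by a small factor, at most $g/(I-1)$.

### 5.2 Random Regular Networks

**Theorem 3.** *Let $k\ge3$ and $\delta<\tau\ln(k-1)$. Let $P$ be $1/k$ times the adjacency matrix of a uniformly random $k$-regular graph on $N$ cells. There are positive constants $c$, $C$ and $\varepsilon_0$, independent of $N$, for which the following hold as $N\to\infty$.*

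*(a) With probability tending to one, $c/\ln N\le\varepsilon^*(P)\le C/\ln N$.*

*(b) If the drives are independent and uniform on $[I,I+\varepsilon]$, where $C/\ln\ln N\le\varepsilon\le\varepsilon_0$, then the probability of a coherent rhythm tends to zero.*

The *neighborhood of radius $R$* of an edge $\{i,j\}$ consists of the cells within distance $R$ of $i$ or $j$. If it induces a tree, removing the edge splits it into the half of $i$ and the half of $j$. We use two standard facts, each of which holds with probability tending to one.

1. The second largest eigenvalue of $P$ is at most $1-\gamma$, for some $\gamma=\gamma(k)>0$ (Friedman, 2008).
2. At least half of the edges have a tree as their neighborhood of radius $\lfloor\frac15\log_{k-1}N\rfloor$. In the pairing model (Wormald, 1999), the exploration of one such neighborhood closes a cycle with probability $O(N^{-3/5})$. Markov's inequality gives the claim, since the pairing is simple with probability bounded away from zero.

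*Proof of (a).* Take an edge $\{i,j\}$ with a tree neighborhood of radius $R=\lfloor\frac15\log_{k-1}N\rfloor$. Let $f$ be the indicator of the half of $j$, and for $\theta>0$ put

$$
z=\theta+\frac1R\sum_{n<R}P^nf.
$$

Then $|Pz-z|=|P^Rf-f|/R\le1/R$, so $z\in\mathcal Z(1/(\theta R))$.

By symmetry, a random walk of fewer than $R$ steps from either endpoint ends in the other half with probability at most $1/k$. Hence

$$
\frac{z_j}{z_i}\ge\frac{\theta+1-1/k}{\theta+1/k},
$$

which exceeds $e^{\delta/\tau}$ for a small fixed $\theta$. The drives (12) now show that $\varepsilon^*\le C/R$.

For the lower bound, let $z\in\mathcal Z(\alpha)$ with $\alpha<1$. Then $(1-\alpha/2)^nz\le Q^nz\le(1+\alpha/2)^nz$. For $n=\lceil4\gamma^{-1}\ln N\rceil$, every entry of $Q^n$ is within $N^{-2}$ of $1/N$. Therefore

$$
\frac{\max z}{\min z}\le\Big(\frac{1+\alpha/2}{1-\alpha/2}\Big)^n\,\frac{N+1}{N-1}.
$$

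This is less than $e^{\delta/\tau}$ when $\alpha\le c/\ln N$ and $N$ is large. Since drives of spread $\varepsilon$ give $z\in\mathcal Z(\varepsilon/J)$, the bound follows. ∎

Part (b) is proved in Appendix B.

## 6. Discussion and Conclusions

The period function of a self-inhibited neuron was introduced to describe perfect synchrony. When the inhibition of each volley arrives during the refractory period, the same function determines the period and all firing times of a heterogeneous network. The reason is that decaying exponentials with a common time constant sum to a single exponential. A difference in firing times then acts on a cell exactly as a change in synaptic strength.

Short paths are usually regarded as an aid to synchronization, because they speed the decay of small perturbations (Barahona and Pecora, 2002). Theorem 2 shows that tolerance of a fixed heterogeneity in arbitrarily large sparse networks is a different property. For the networks of Section 4 it is incompatible with exponential growth of neighborhoods, and it is decided by the wiring alone.

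This conclusion is asymptotic. The tolerance (15) of a ring is quadratic in $\delta/\tau$ for short delays, whereas the lower bound for random networks is linear in $\delta/\tau$ and decays slowly with $N$. A random network of realistic size may well be the more robust of the two.

Our negative results concern coherent rhythms as defined by (2). They do not exclude other locked states, or a population rhythm in which a few cells skip cycles. We also do not know whether the scale $1/\ln\ln N$ in Theorem 3(b) is sharp. Finally, Theorem 1 allows directed connections, but the necessity argument for Theorem 2 uses symmetry, and the corresponding condition for directed networks remains open.

## Appendix A. Stability

The argument follows the use of Gershgorin disks and stochastic matrices for pulse-coupled networks (Timme and Wolf, 2008).

Let $t_i$ be the firing times in one cycle. After the arrival of that cycle's spike from cell $j$, write $S_j(t)=e^{(\sigma_j-t)/\tau}$. Because the inequalities (2) are strict, the next cycle of any nearby solution is given by

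$$
t_i'=t_i+\Delta+\Theta_i\Big(\sum_jg_{ij}e^{(\sigma_j-t_i-\Delta)/\tau}\Big),\qquad
e^{\sigma_i'/\tau}=ae^{\sigma_i/\tau}+be^{(t_i'+\delta)/\tau}.
$$

Using the same letters for perturbations, the linearized map is

$$
t_i'=\lambda_it_i+(1-\lambda_i)\sum_j\pi_{ij}\sigma_j,\qquad \sigma_i'=q\sigma_i+(1-q)t_i'.
$$

Here $\pi$ is stochastic and irreducible, $\lambda_i<1$ and $0\le q<1$. Put $D_i=(1-\lambda_i)(1-q)$. Eliminating $\sigma$ shows that the characteristic polynomial is a nonzero constant times

$$
\mu^N\det\big(\mathrm{diag}(m_i(\mu))-\pi\big),\qquad m_i(\mu)=\frac{(\mu-\lambda_i)(\mu-q)}{\mu D_i}.
$$

Let $\mu$ be a root with $|\mu|\ge1$. By Gershgorin's theorem, some $i$ satisfies

$$
|m_i(\mu)-\pi_{ii}|\le1-\pi_{ii}. \tag{A1}
$$

If $\lambda_i\ge0$, then $|m_i|=|\mu-\lambda_i|\,|1-q/\mu|/D_i\ge1$, so (A1) forces equality. This gives $\mu=1$ unless $\lambda_i=q=0$. In that case $m_i=\mu$, and $\pi_{ii}>0$ by (9), so (A1) again gives $\mu=1$.

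If $\lambda_i<0$, let $E_i>0$ be the left side of (9). Then

$$
D_i|m_i-\pi_{ii}|=|\mu+\lambda_iq/\mu-E_i|\ge1+\lambda_iq-E_i=D_i(1-\pi_{ii}).
$$

Equality requires that $|\mu|=1$ and that $\mu+\lambda_iq/\mu$ be real and positive. Since $1+\lambda_iq\ge E_i>0$, this gives $\mu=1$.

The root $\mu=1$ is simple. Indeed, $m_i'(1)=(1-\lambda_iq)/D_i>0$, and the principal cofactors of $1-\pi$ are positive. This root corresponds to a shift of time, so (9) implies the stated stability.

To evaluate $\lambda_i$, shift the release time of cell $i$ while holding its input fixed. With $t=T-\Delta$, the variational equation gives

$$
\lambda_i=\frac{f_i(0)-y_i}{f_i(1)-y_ie^{-t/\tau}}\,\exp\int_0^{t}f_i'(v(r))\,dr .
$$

The denominator is the slope at threshold, which is positive. Hence $y_i<f_i(0)$ implies $\lambda_i>0$ and (9).

For a leaky cell in the limit (8), both $y_i$ and $t/\tau$ have positive limits. The denominator equals $y_ie^{-t/\tau}/(\tau-1)+O(e^{-t})$, so $\lambda_i=O(\tau e^{-t})\to0$. Meanwhile $q$ has a positive limit if $a>0$, and $\pi_{ii}$ has one if $g_{ii}>0$. In either case (9) eventually holds.

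## Appendix B. Random Drives

We prove Theorem 3(b) for a fixed graph with the two properties listed in Section 5.2. Constants $c,C$ may change from line to line but do not depend on $N$ or $\varepsilon$. We take $\varepsilon_0$ sufficiently small and normalize $z$ to have mean 1.

*Step 1: two deterministic estimates.* Let $\Pi$ be the projection onto vectors of mean zero. The operator $Q^n\Pi$ has norm at most $(1-\gamma/2)^n$ on $\ell^2$ and at most 2 on $\ell^\infty$. By Riesz–Thorin interpolation, $(1-P)^{-1}=\frac12\sum_nQ^n$ is bounded on vectors of mean zero in both $\ell^2$ and $\ell^4$. Since $(1-P)(z-1)=(1-V)z$ and $|1-V|\le\varepsilon/J$, we obtain

$$
\|z-1\|_2\le C\varepsilon N^{1/2},\qquad\|z-1\|_4\le C\varepsilon N^{1/4}. \tag{B1}
$$

Now suppose that two sets of drives in $[I,I+\varepsilon]$ agree outside a set $U$. Let $(T,z,V)$ and $(T',z',V')$ be the corresponding solutions of (10). We claim that

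$$
\|z-z'\|_2\le C\varepsilon\|z1_U\|_2. \tag{B2}
$$

Near $(I,T_0)$, the function $V_i=(I_i-I_0(T))/(g\kappa(T))$ has a bounded derivative in $I_i$ and a derivative in $T$ between two positive constants. Hence

$$
V_i-V_i'=M_i(T-T')+e_i,\qquad c\le M_i\le C,\quad |e_i|\le C\varepsilon1_U(i).
$$

Symmetry of $P$ gives $\sum_i(V_i-V_i')z_iz_i'=0$. By (B1), $\sum_i z_iz_i'\ge N/2$, and both vectors have $\ell^2$ norm at most $2\sqrt N$. It follows that $|T-T'|\le C\varepsilon\|z1_U\|_2/\sqrt N$, and then that $\|(V-V')z\|_2\le C\varepsilon\|z1_U\|_2$. The identity

$$
(1-P)(z'-z)=(1-V')(z'-z)+(V-V')z
$$

now gives (B2).

*Step 2: a local obstruction.* Put $R=\lfloor\frac12\log_{k-1}\ln N\rfloor$. A tree neighborhood $B$ of radius $R$ has $n_R\le4(k-1)^R\le4\sqrt{\ln N}$ cells. Define

$$
Y_B(z)=\frac1{n_R}\sum_{u\in B}(z_u-1)^2 .
$$

Fix an order $(i,j)$ for the endpoints of each edge. Call $B$ *marked* if the drives in the half of $j$ all lie in the lowest quarter of $[I,I+\varepsilon]$, and those in the half of $i$ all lie in the highest quarter. This has probability $\varpi=4^{-n_R}=N^{-o(1)}$.

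By (11) and (B1), $I_e$ differs from the mean drive by $O(\varepsilon^2)$. Thus $|I_e-I-\varepsilon/2|\le\varepsilon/8$ with probability tending to one. On this event, a marked neighborhood has $V\le1-c\varepsilon$ on the half of $j$ and $V\ge1$ on the half of $i$.

We show that a marked neighborhood with $Y_B(z)\le1/16$ then rules out a coherent rhythm. Suppose instead that $z_j\le e^{\delta/\tau}z_i$. Let $A_n$ and $A_n'$ be the averages of $z$ at depth $n$ in the halves of $j$ and $i$ respectively, with $A_{-1}=z_i$ and $A'_{-1}=z_j$. Each outer layer has at least $n_R/4$ cells, so $A_R$ and $A_R'$ lie in $[1/2,3/2]$. Averaging (10) over a layer gives, for $0\le n<R$,

$$
A'_{n+1}-A'_n\ge\frac{A'_n-A'_{n-1}}{k-1},\qquad
A_{n+1}-A_n\le\frac{A_n-A_{n-1}}{k-1}-c\varepsilon A_n .
$$

The first inequality implies

$$
A_R'\ge z_i\Big(1-\frac{e^{\delta/\tau}-1}{k-2}\Big).
$$

The factor in parentheses is positive because $\delta<\tau\ln(k-1)$. Hence $z_i\le C$ and $z_j\le C$.

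The second inequality implies, by induction, that $A_{n+1}-A_n\le2^{-n-1}z_j-c\varepsilon A_n$. Summing this gives both

$$
c\varepsilon\sum_{n<R}A_n\le2z_j\qquad\text{and}\qquad A_R\le A_n+2^{-n}z_j .
$$

Therefore $RA_R\le2z_j/(c\varepsilon)+2z_j$, and so $\varepsilon R\le C$. This is impossible once $\varepsilon\ln\ln N$ exceeds a sufficiently large constant.

*Step 3: the obstruction occurs.* There are at least $kN/4$ tree neighborhoods of radius $R$, and each meets $O(\ln N)$ others. Divide them greedily into $O(\ln N)$ classes of pairwise disjoint neighborhoods. Discard the classes with fewer than $N^{0.9}$ members. For large $N$, at least $kN/8$ neighborhoods remain.

For each remaining class $\mathcal C$, construct a second set of drives as follows. Redraw the drives in each marked member of $\mathcal C$, conditioned on its being unmarked, and leave all other drives alone. Let $z'$ be the resulting vector. The new drives are independent of which members of $\mathcal C$ were marked. Given $z'$, these members are therefore marked independently with probability $\varpi$.

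By (B1), $\sum_{B\in\mathcal C}Y_B(z')^2\le C\varepsilon^4N$. Apply Chebyshev's inequality to the number $L$ of marked members and to the sum of $Y_B(z')$ over them. Except with probability at most $CN/(\varpi|\mathcal C|^2)\le N^{-0.8+o(1)}$, we have $L\ge\varpi|\mathcal C|/2$ and

$$
\frac1L\sum_{B\text{ marked}}Y_B(z')\le\frac2{|\mathcal C|}\sum_{B\in\mathcal C}Y_B(z')+2\varepsilon^2. \tag{B3}
$$

With probability tending to one, this holds for all remaining classes at once.

Each cell lies in at most $kn_R$ neighborhoods. By (B1), there is consequently a remaining class $\mathcal C$ over which $Y_B(z)$ has mean at most $C\varepsilon^2$. Let $U$ be the union of its marked members. Then $\|z1_U\|_2^2\le Cn_R|\mathcal C|$, so (B2) shows that $Y_B(z')$ also has mean at most $C\varepsilon^2$ over $\mathcal C$.

By (B3), the mean of $Y_B(z')$ over the marked members is at most $C\varepsilon^2$. In particular, $\|z'1_U\|_2^2\le Cn_RL$. Applying (B2) with $z$ and $z'$ exchanged gives $\|z-z'\|_2^2\le C\varepsilon^2n_RL$.

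The mean of $Y_B(z)$ over the marked members is thus at most $C\varepsilon^2\le1/16$. At least one of them is an obstruction of the kind described in Step 2. ∎
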